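\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\med}{\operatorname{med}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}
\title{A Short Proof of the Phantom Characterization for\\ Facility Location with Scaling Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Phantom Characterization}
\institute{}
\maketitle

\begin{abstract}
In the facility location model of He, Lam, and Li, an agent on the unit interval pays her distance to the facility times a positive factor that depends on the facility's position. Their main theorem states that when the scaling makes all preferences single-peaked, a continuous mechanism is strategyproof and anonymous exactly when it returns the median of the $n$ reports and $n+1$ phantom points determined by the scaling function. They deduce this from a theorem of Brandt, Greger, Segal-Halevi, and Suksompong. We give a direct proof that needs no lemmas: we round the reports to the endpoints of the interval, apply the intermediate value theorem, and count.
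\end{abstract}

\section{Introduction}
In the facility location problem, a planner chooses a site on an interval from the locations reported by $n$ agents, each of whom wants the site to be nearby. Since the reports cannot be verified, the planner looks for a strategyproof mechanism, under which lying never helps. The standard examples are Moulin's phantom mechanisms~\cite{Moulin}, which add $n+1$ fixed points to the reports and take the median.

He, Lam, and Li~\cite{HLL} allow some sites to be better than others: a facility at $y$ costs an agent at $x$ the amount $q(y)|y-x|$, where $q$ is a positive \emph{scaling function}. For scaling functions that keep preferences single-peaked, they show that the continuous, strategyproof, and anonymous mechanisms are the phantom mechanisms whose phantoms may depend on $q$~\cite[Theorem~5]{HLL}. This characterization underlies their approximation results. They obtain its harder direction by citing Brandt et al.~\cite[Theorem~1]{BGSS}.

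Our goal is a proof that can be read in one pass. An example shows the whole idea. Suppose that there are three agents with single-peaked preferences, and that a continuous, strategyproof, and anonymous mechanism returns $k/3$ whenever $k$ agents report $1$ and the others report $0$. At the profile $(0.2,0.5,0.9)$, the theorem predicts the outcome
\[
\med\{0.2,\ 0.5,\ 0.9,\ 0,\ \tfrac13,\ \tfrac23,\ 1\}=0.5 .
\]
Suppose that the facility is instead to the right of $0.5$, and change the reports one at a time to $(0,0,1)$. Neither of the first two changes can bring the facility to $0.5$ or beyond, since by continuity the agent concerned could stop it at exactly $0.5$, and would gain by doing so. The third change cannot move the facility left, since an agent at $1$ would then lie. So the outcome at $(0,0,1)$ exceeds $0.5$, although we know it to be $1/3$.

\paragraph{Contributions}
\begin{itemize}
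\item We prove the characterization of continuous, strategyproof, and anonymous mechanisms under single-peaked scaled costs directly from the definitions (Theorem~\ref{thm:main}). The proof does not classify one-agent mechanisms, does not need a uniqueness lemma, and has no separate case for ties.
\item We check that the result covers each reading of the hypothesis in~\cite{HLL}: strict single-peakedness, the derivative condition $|q'|\le q$ (Proposition~\ref{prop:deriv}), and weak single-peakedness (Proposition~\ref{prop:weak}). Neither proposition is used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\section{Related Work}
Moulin~\cite{Moulin} characterized the anonymous and strategyproof rules that depend only on the agents' peaks, when all single-peaked preferences are allowed. Further treatments of that domain include~\cite{Ching,SV,Weymark,JLPV}, and Yu~\cite{Yu} recently extended the result to the choice of an interval, by induction on the number of agents. On the full domain one can choose a preference to suit each potential manipulation. A fixed scaling function provides just one preference per peak, so this freedom is lost. The same is true of symmetric preferences, which correspond to constant $q$ and were studied by Border and Jordan~\cite{BJ} and by Mass\'o and Moreno de Barreda~\cite{MM}.

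The closest work, and the simplest earlier proof we know that applies to scaled costs, is that of Brandt et al.~\cite[Section~4]{BGSS}. It has three stages. Their Lemma~1 classifies the continuous strategyproof mechanisms for one agent. Their Lemma~2 shows that two continuous strategyproof mechanisms that agree on $\{0,1\}^n$ agree everywhere. To prove it, they split the agents into four groups and follow both mechanisms as the reports move to the endpoints, with an adaptive procedure for agents located at the facility. Their Theorem~1 then compares the given mechanism with a phantom mechanism. The second stage could instead be carried out with Marichal's median decomposition formula~\cite{Marichal}, but that route still needs the one-agent classification, a recursion over the agents, and an identification of the resulting function with a single median.

Several of our ingredients come from this literature. Reading the phantoms off the profiles in $\{0,1\}^n$, ordering them by strategyproofness, and moving reports to the endpoints are standard steps~\cite{BJ,SV,BGSS}. Rounding a profile at a threshold appears in Jennings et al.~\cite{JLPV}, and is related to the voting-by-committees description of Barber\`a, Gul, and Stacchetti~\cite{BGS}. The easy direction of the theorem is the usual argument. Our simplification is to round at the \emph{predicted} outcome, whereas Brandt et al.\ split the agents at the actual one, and to preserve only one strict inequality. We then never have to determine where the facility is at an intermediate profile, so both of their lemmas become unnecessary.

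\section{Model}
There are $n\ge1$ agents with locations $\bx=(x_1,\dots,x_n)\in X^n$, where $X=[0,1]$. We write $(r,\bx_{-i})$ for the profile in which $x_i$ is replaced by $r$. A scaling function is a continuous map $q:X\to\mathbb{R}_{>0}$, and the cost of a facility at $y$ to an agent at $x$ is $c_q(x,y):=q(y)|y-x|$. Given a family $\mathcal{Q}$ of scaling functions, a mechanism is a map $f:\mathcal{Q}\times X^n\to X$.

\begin{definition}
A mechanism $f$ is \emph{anonymous} if each map $f(q,\cdot)$ is invariant under permutations of its arguments, and \emph{continuous} if each map $f(q,\cdot)$ is continuous.\footnote{In~\cite{HLL}, continuity is required to hold uniformly over $q$. Our results hold under either definition: we assume only the weaker one, and we show that phantom mechanisms satisfy the stronger one.} It is \emph{strategyproof} if
\[
c_q\bigl(x_i,f(q,\bx)\bigr)\le c_q\bigl(x_i,f(q,(r,\bx_{-i}))\bigr)
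\]
for all $q\in\mathcal{Q}$, all profiles $\bx$, all agents $i$, and all reports $r\in X$.
\end{definition}

The median of $2n+1$ numbers, counted with multiplicity, is the $(n+1)$th smallest. In particular, at most $n$ of the numbers strictly exceed it.

\section{Single-Peaked Preferences}
The hypothesis of the theorem is that every agent gains when the facility moves towards her without passing her.

\begin{definition}
A scaling function $q$ \emph{guarantees single-peaked preferences} if, for all $x,y,z\in X$,
\begin{equation}\label{eq:sp}
c_q(x,z)<c_q(x,y)\qquad\text{whenever}\quad x\le z<y\quad\text{or}\quad y<z\le x .
\end{equation}
It \emph{guarantees weakly single-peaked preferences} if $c_q(x,z)\le c_q(x,y)$ in the same cases.
\end{definition}

He et al.\ work with a condition on the derivative of $q$, which implies~\eqref{eq:sp}~\cite[Theorem~4]{HLL}. We verify this for completeness.

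\begin{proposition}\label{prop:deriv}
If a scaling function $q$ is differentiable and satisfies $|q'|\le q$ outside a countable set, then it guarantees single-peaked preferences.
\end{proposition}
\begin{proof}
A continuous function on an interval whose derivative exists and lies in $[-1,1]$ outside a countable set is $1$-Lipschitz~\cite[Section~8.5]{Dieudonne}. This applies to $\log q$. Hence, for $x<z<y$,
\[
\log\frac{q(z)}{q(y)}\le y-z<\int_{z-x}^{y-x}\frac{ds}{s}=\log\frac{y-x}{z-x},
\]
which gives~\eqref{eq:sp}. The case $y<z<x$ is symmetric. If $z=x$, then $c_q(x,z)=0<c_q(x,y)$. \qed
\end{proof}

The converse is also stated in~\cite[Theorem~4]{HLL}, but it fails for $q(y)=1/(1+2y)$. Here $|q'(0)|=2>q(0)$, and yet~\eqref{eq:sp} holds, because $(y-x)/(1+2y)$ is strictly increasing in $y$ for every $x\in X$. We therefore take single-peakedness itself, the more general assumption, as our hypothesis.

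\section{Characterization of Continuous, Strategyproof, and Anonymous Mechanisms}
We recall the mechanisms introduced in~\cite{HLL}, numbering the phantoms from $0$ to $n$.

\begin{definition}[Phantom Mechanism with Scaling]
A mechanism $f$ is a \emph{phantom mechanism with scaling} if there are functions $p_0,\dots,p_n:\mathcal{Q}\to X$ such that, for all $q$ and $\bx$,
\[
f(q,\bx)=\med\{x_1,\dots,x_n,p_0(q),\dots,p_n(q)\}.
\]
\end{definition}

\begin{theorem}[He, Lam, and Li]\label{thm:main}
Suppose that every $q\in\mathcal{Q}$ guarantees single-peaked preferences. Then the continuous, strategyproof, and anonymous mechanisms are exactly the phantom mechanisms with scaling.
\end{theorem}
\begin{proof}
Fix $q\in\mathcal{Q}$ and omit it from the notation.

$(\impliedby)$ A phantom mechanism is anonymous. It satisfies $|f(\bx)-f(\bx')|\le\max_i|x_i-x_i'|$, so it is continuous, uniformly over $q$. Let $y=f(\bx)$. An agent at $y$ has zero cost. If $x_i<y$, then at least $n+1$ of the entries other than $x_i$ are at least $y$. The median thus stays at least $y$ whatever agent $i$ reports, and by~\eqref{eq:sp} she cannot gain. The case $x_i>y$ is symmetric.

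$(\implies)$ Let $f$ be continuous, strategyproof, and anonymous. Let $p_k$ be the outcome when $k$ agents report $1$ and the others report $0$, which is well defined by anonymity. An agent at $1$ wants the facility as far right as possible, so strategyproofness gives
\begin{equation}\label{eq:right}
f(1,\bw_{-i})\ge f(\bw)\qquad\text{for every profile $\bw$ and agent $i$.}
\end{equation}
In particular, $p_0\le\dots\le p_n$.

Given $\bx$, let $m=\med\{x_1,\dots,x_n,p_0,\dots,p_n\}$, and suppose that $f(\bx)>m$. One agent at a time, replace $x_i$ by $1$ if $x_i>m$, and by $0$ if $x_i\le m$. We claim that the outcome stays above $m$. For a change to $1$, this follows from~\eqref{eq:right}. If a change to $0$ at the current profile $\bw$ gave $f(0,\bw_{-i})\le m<f(\bw)$, then by the intermediate value theorem some report $r$ would give $f(r,\bw_{-i})=m$. Since $w_i=x_i\le m<f(\bw)$, agent $i$ would gain at $\bw$ by reporting $r$, by~\eqref{eq:sp}. This proves the claim.

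The final outcome is $p_k$, where $k$ is the number of agents with $x_i>m$. So these $k$ locations and the $n+1-k$ phantoms $p_k,\dots,p_n$ all exceed $m$. That is $n+1$ of the $2n+1$ entries, which is impossible because $m$ is their median. Hence $f(\bx)\le m$. Exchanging left and right\footnote{Formally, apply the inequality just proved to $1-f(1-x_1,\dots,1-x_n)$, with scaling function $q(1-y)$. Its phantoms are $1-p_n,\dots,1-p_0$.} gives $f(\bx)\ge m$, so $f(\bx)=m$. \qed
\end{proof}

The same argument applies if single-peakedness is understood to allow indifference.

\begin{proposition}\label{prop:weak}
Theorem~\ref{thm:main} remains true if every $q\in\mathcal{Q}$ guarantees only weakly single-peaked preferences.
\end{proposition}
\begin{proof}
The direction $(\impliedby)$ used only the weak inequality. The direction $(\implies)$ used strategyproofness and~\eqref{eq:sp} only through the following fact and its mirror image: if $w_i\le z<f(\bw)$, then no report of agent $i$ against $\bw_{-i}$ yields $z$. It suffices to prove this fact under the weaker hypothesis.

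Suppose that some report yields $z$. If $w_i=z$, this report lowers the agent's cost to zero, contradicting strategyproofness. Otherwise, by continuity we may increase $w_i$ slightly so that $0<w_i<z<y:=f(\bw)$. The outcome $z$ remains available, as $\bw_{-i}$ is unchanged. Weak single-peakedness for an agent at $0$ gives $zq(z)\le yq(y)$, and so
\[
c_q(w_i,z)=zq(z)\Bigl(1-\frac{w_i}{z}\Bigr)<yq(y)\Bigl(1-\frac{w_i}{y}\Bigr)=c_q(w_i,y).
\]
This again contradicts strategyproofness. The mirror image follows by reflection. \qed
\end{proof}

\section{Discussion}
The proof of Theorem~\ref{thm:main} uses the costs only through~\eqref{eq:sp}. It therefore also proves the theorem of Brandt et al.~\cite[Theorem~1]{BGSS}, which gives the same characterization for continuous mechanisms that depend only on the peaks, on any domain of single-peaked preferences over $[0,1]$ that contains at least one preference for each peak.

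Continuity enters at a single step, where we need only that an agent who can obtain two outcomes can obtain every outcome between them. Continuity in each report separately is thus enough. Some such assumption is necessary, as Brandt et al.\ observe: with one agent and constant $q$, choosing the endpoint nearer to her report is strategyproof, but is not a phantom mechanism.

\end{document}
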